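\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand\vmax{\overline{v}}
\newcommand\Rl{\underline{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Bin{\operatorname{Bin}}

\begin{document}

\title{Supply Limits versus Reserve Prices in Distributionally Robust Uniform-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller with $K$ identical units faces $n\ge K$ unit-demand bidders with iid private values. She runs a uniform-price auction and chooses, deterministically, the number of units offered and the reserve price to maximize worst-case expected profit. The set of value distributions she considers possible is convex and closed under mean-preserving contractions, as when she knows the mean and an upper bound on values or on variance. We prove that if $n\ge K+2$, she never needs a reserve above her own valuation: whatever such a reserve guarantees is also guaranteed by offering weakly fewer units without it. The condition is exact. For every other pair $(K,n)$, apart from one unit and two bidders, the conclusion fails for some mean and bound on values. In large markets with ample stock, a known mean, and a bound on values or variance, withholding units is strictly better than offering the whole stock at the best reserve or posting the best price. The gain is of order $\sqrt{n\ln n}$, and we find its constant.
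\end{abstract}

Keywords: Robust mechanism design; Multi-unit auctions; Reserve prices; Prices versus quantities

JEL codes: D44, D82

\section{Introduction}

A seller of several identical units can support the auction price in two ways. She can refuse low bids, or she can offer fewer units. Bayesian auction theory recommends the first: when values are iid draws from a known regular distribution, it is optimal to offer the whole stock at the monopoly reserve price \citep{myerson,maskinriley}. In this paper, we ask which instrument the seller should use when she knows only a few statistics of the distribution and cares about the worst case.

The question is suggested by a result of \citet{suz}. His seller has one object and knows the mean of the value distribution, together with an upper bound on values or on variance. With one bidder, her maxmin price exceeds her own valuation $c$. With two or more iid bidders, he proves that the reserve $c$ is maxmin in a second-price auction. We call an auction whose reserve is $c$ an auction \emph{without a reserve}. One may read his theorem as saying that scarcity makes a reserve unnecessary. A seller of several units decides for herself how scarce they will be. Does she ever need a reserve?

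If she must offer all her units, she may well need one. Take two units, four bidders, $c=0$, and values in $[0,1]$ with mean $0.1$. Without a reserve, the two-unit auction guarantees a profit of $0.0074$. The best reserve raises this to about $0.0118$. Thus the single-object theorem does not extend to a fixed larger supply. However, by keeping one unit and auctioning the other without a reserve, the seller guarantees $0.0523$.

Our first main result shows that this ranking is general. Suppose that there are at least two more bidders than units. Then every deterministic uniform-price auction with a reserve is matched, in the worst case, by one that offers weakly fewer units and has no reserve. In particular, combining the two instruments gains nothing, although the reserve can be adjusted continuously and the supply cannot. This holds for both of Suzdaltsev's sets of distributions, and for every set that is convex and closed under mean-preserving contractions. We also show that one spare bidder is not enough in general when there are two or more units. His case of one object and two bidders is the only one in which a single spare bidder always suffices.

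Our second main result shows that the ranking can be strict by a growing margin. Take either of his two sets, let the number $n$ of bidders grow, and suppose that the stock is ample. Let $r^*$ be the maxmin posted price and $p^*$ its worst-case probability of sale. Offering the whole stock at the best reserve guarantees $np^*(r^*-c)+o(1)$. Withholding units, with no reserve, guarantees more by
\[
(1+o(1))\,(r^*-c)\sqrt{p^*(1-p^*)\,n\ln n}.
\]
The reason is independence. An adversarial Nature can defeat a reserve precisely, by placing an atom on it. To defeat a supply of $k$ units, it must arrange that at most $k$ bidders have high values. With independent draws it cannot control that number, so it has to leave a safety margin, and the margin benefits the seller.

The difficulty in proving the first result is that the worst case depends on the number of units offered, and for a general set of distributions there is no formula for it. We therefore construct Nature's reply to a reserve out of its unspecified replies to auctions without one. In the main case, we mix the replies to two consecutive supplies and pool the lower tail of the mixture into an atom. An inequality between rescaled binomial tails shows that a reserve located at this atom earns little. A connectedness argument then extends the bound to every reserve.

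Both results compare deterministic uniform-price auctions. We do not claim optimality among all mechanisms.

\subsection{Related literature}

The closest paper is \citet{suz}, whose two main theorems are the case $K=1$ of Theorem \ref{main} for two particular sets. From him we take the model and the idea of bounding the guarantee of a reserve by a \emph{threat distribution} that need not be a worst case. He relates this idea to \citet{heli}. His threats come from an explicit solution of Nature's problem, which we do not use. Pooling a tail so that its mean falls exactly on a threshold is a familiar device in Bayesian persuasion \citep{gk}.

Maxmin posted prices under moment information were found by \citet{azarmicali} and \citet{carrasco}. They correspond to unlimited supply and are the benchmark in Theorem \ref{main2}. For one object, \citet{btc} and \citet{bachrach} study random reserves with iid values, and \citet{kocyigit} and \citet{che} allow arbitrary correlation. With one object there is no choice of supply. \citet{anun} characterizes optimal dominant-strategy mechanisms for several units when only the range of values is known. His criteria are regret and a revenue ratio, and his solutions use random reserves and lotteries.

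The idea that a supply limit can stand in for a reserve is due to \citet{rty}, who show that it secures a constant fraction of the optimal revenue for regular distributions. \citet{bfl} show that it reduces the number of extra bidders needed to approach that revenue. In those papers, limiting supply approximates what an informed seller achieves with a reserve. We give both instruments to the same imperfectly informed seller and obtain an exact ranking, with no regularity assumption. The comparison of prices with quantities goes back to \citet{weitzman}; \citet{kang} and \citet{mpp} study robust versions in regulation.

\subsection{Organization of the paper}

Section \ref{model} presents the model. Section \ref{finite} proves that supply limits make reserves unnecessary and that the condition on the number of bidders is tight. Section \ref{large} measures the gain in large markets, and Section \ref{concl} discusses extensions. Two lemmata with binomial estimates are proved in the Appendix.

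\section{The model}\label{model}

A seller has $K\ge1$ identical units, each worth $c\ge0$ to her. There are $n\ge K$ bidders, and each wants one unit. Their values are private and iid with a distribution $F$ on $[0,\infty)$ that has a finite mean. Let $v_{(i)}$ be the $i$th-highest value, with $v_{(n+1)}=0$.

The seller chooses a supply $k\in\{1,\dots,K\}$ and a reserve $r\ge0$. The highest bidders whose bids exceed $r$, up to $k$ of them, receive a unit each and pay $\max\{r,v_{(k+1)}\}$. Bidders bid their values, which is a dominant strategy. As in \citet{suz}, a bid equal to $r$ does not win. The choice $k=n$ amounts to posting the price $r$.

Let $R(F,k,r)$ be the expected profit, that is, payments less $c$ per unit sold. The seller knows only that $F$ lies in a nonempty set $\Delta$, and solves
\begin{equation}\label{problem}
\max_{1\le k\le K}\ \sup_{r\ge0}\ \Rl(k,r),\qquad\text{where }\ \Rl(k,r):=\inf_{F\in\Delta}R(F,k,r).
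\end{equation}
We call $\Delta$ \emph{admissible} if it has two properties.
\begin{itemize}
\item It is convex: a mixture of two of its members is a member.
\item It is closed under mean-preserving contractions: if $v\sim F\in\Delta$ and $Z$ is any signal, the distribution of $\E[v\mid Z]$ belongs to $\Delta$.
\end{itemize}
Convexity refers to the distribution of a single value. Values are iid under every member of $\Delta$, including mixtures.

The set $\Delta_1(m,\vmax)$ of distributions on $[0,\vmax]$ with mean $m<\vmax$ is admissible. So is the set $\Delta_2(m,\sigma^2)$ of distributions with mean $m$ and variance at most $\sigma^2>0$. These are the sets of \citet{suz}. More generally, the seller may know the mean and any collection of bounds $\E\psi(v)\le C_\psi$ with $\psi$ convex. She may also know the prior distribution of values but not the experiment through which each bidder learns about his own.

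\medskip\noindent\textbf{Profit.} For $N\sim\Bin(n,s)$, put
\[
T_k(s):=P(N\ge k+1),\qquad B_k(s):=kT_k(s),\qquad A_k(s):=\E\min\{N,k\}.
\]
All three functions are nondecreasing. Write $S_F=1-F$. For $r\ge c$, the seller earns $r-c$ on every unit sold and, in addition, $k(v_{(k+1)}-r)^+$. Hence
\begin{equation}\label{profit}
R(F,k,r)=(r-c)A_k(S_F(r))+\int_r^\infty B_k(S_F(v))\,dv .
\end{equation}

\noindent\textbf{Pooling.} Let $Q_F(s):=\inf\{v\ge0:S_F(v)\le s\}$, $s\in(0,1)$, be the nonincreasing quantile function. By Fubini's theorem,
\begin{equation}\label{fubini}
\int_0^\infty g(S_F(v))\,dv=\int_0^1Q_F(s)\,dg(s)
\end{equation}
for every continuous nondecreasing $g$ with $g(0)=0$. For $p\in[0,1)$, the mean of the lowest fraction $1-p$ of values is
\[
L_F(p):=\frac1{1-p}\int_p^1Q_F(s)\,ds .
\]
Let $F^p$ be obtained from $F$ by replacing that fraction with an atom at $L_F(p)$. It is a mean-preserving contraction of $F$. It has no mass below $L_F(p)$, and its survival function is $\min\{S_F(v),p\}$ for $v\ge L_F(p)$. In particular, $F^0$ is the point mass at the mean of $F$.

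\begin{lemma}\label{normal}
Let $\Delta$ be admissible.
\begin{enumerate}
\item If $r<c$, then $\Rl(k,r)\le\Rl(k,c)$.
\item If some $F\in\Delta$ has mean at most $c$, then $\Rl(k,r)=0$ for all $k$ and all $r\ge c$.
\item Otherwise, the guarantees $\Rl(k,r)$ with $r\ge c$ do not change when $\Delta$ is restricted to distributions on $[c,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $v_{(k+1)}>c$, the two auctions have the same outcome. If not, the reserve $c$ yields zero profit and the reserve $r$ yields at most zero.

2. Profit is nonnegative, and nothing is sold under $F^0$.

3. If $F$ has mass below $c$, then $L_F(p)=c$ for some $p\in(0,1)$, by continuity. The distribution $F^p\in\Delta$ is supported on $[c,\infty)$, and by \eqref{profit} it yields no more profit than $F$.
\end{proof}

In the third case, subtracting $c$ from all values turns the restricted set into an admissible set for a seller whose valuation is zero. The sets $\Delta_1(m,\vmax)$ and $\Delta_2(m,\sigma^2)$ become $\Delta_1(m-c,\vmax-c)$ and $\Delta_2(m-c,\sigma^2)$. \emph{We therefore take $c=0$ in all remaining proofs.}

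\section{Maxmin supply and reserve price}\label{finite}

\subsection{The result}

\begin{theorem}[\textbf{Main result I}]\label{main}
Suppose that $n\ge K+2$, or that $K=1$ and $n=2$. Then, for every admissible $\Delta$, every $k\le K$ and every $r\ge0$,
\[
\Rl(k,r)\le\max_{1\le j\le k}\Rl(j,c).
\]
In particular, problem \eqref{problem} has a solution with $r=c$.
\end{theorem}

Other reserves may be maxmin as well, as already happens with one object. Proposition \ref{tight} below shows that the theorem holds for no other pair $(K,n)$.

\subsection{The proof}

Fix $k\le K$ and a number $W>\max_{j\le k}\Rl(j,0)$. For each $j\le k$, choose $F_j\in\Delta$ such that
\begin{equation}\label{Fj}
R(F_j,j,0)=\int_0^\infty B_j(S_{F_j}(v))\,dv<W .
\end{equation}
It suffices to find, for every $r>0$, a member of $\Delta$ under which the auction $(k,r)$ earns less than $W$.

Our threats are pooled distributions $F^p$ whose atom lies at the reserve. For $p\in[0,1)$, define
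\[
\theta_p:=\frac{A_k(p)-B_k(p)}{1-p},\qquad
\phi_p(s):=\begin{cases}B_k(s),&0\le s\le p,\\ B_k(p)+\theta_p(s-p),&s\ge p.\end{cases}
\]
Here $\theta_p\ge0$, because $A_k(p)-B_k(p)=\E[N\mathbf 1_{\{N\le k\}}]$ for $N\sim\Bin(n,p)$. Note that $\phi_p(1)=A_k(p)$, and that $\phi_p$ is also defined for $s>1$. Using \eqref{fubini}, put
\begin{equation}\label{Phi}
\Phi_p(F):=\int_0^\infty\phi_p(S_F(v))\,dv=\int_0^pQ_F\,dB_k+\big(A_k(p)-B_k(p)\big)L_F(p).
\end{equation}

\begin{lemma}\label{threat}
If $r=L_F(p)$, then $R(F^p,k,r)\le\Phi_p(F)$.
\end{lemma}

\begin{proof}
By \eqref{profit}, the profit is at most
\[
rA_k(p)+\int_r^\infty B_k(\min\{S_F(v),p\})\,dv=rA_k(p)+\int_0^p(Q_F-r)\,dB_k=\Phi_p(F).\qedhere
\]
\end{proof}

In the first step we show that for every $p$ some $F\in\Delta$ has $\Phi_p(F)<W$. This controls the profit from a threat, but not the location of its atom. The second step deals with the location.

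\subsubsection{First step}

For $1\le j\le n-1$ and $N\sim\Bin(n,s)$,
\begin{equation}\label{deriv}
T_j'(s)=n\binom{n-1}{j}s^j(1-s)^{n-j-1}=\frac{(n-j)P(N=j)}{1-s}.
\end{equation}
Thus $T_j$ is convex up to $j/(n-1)$ and concave afterwards.

\begin{lemma}\label{line}
Let $1\le j\le n-1$ and $t\in(0,1)$. If $g$ is affine, $g(t)\le T_j(t)$, $g(1)\le1$ and $g'\le T_j'(t)$, then $g\le T_j$ on $[t,1]$.
\end{lemma}

\begin{proof}
The function $T_j'-g'$ is unimodal and is nonnegative at $t$. So $T_j-g$ first rises and then possibly falls on $[t,1]$, and its minimum is at an endpoint.
\end{proof}

For $0\le j\le n-1$, call $t\in(0,1)$ \emph{$(n,j)$-steep} if $N\sim\Bin(n,t)$ satisfies
\[
P(N\le j)\le(n-j)P(N=j).
\]
For $j\ge1$, by \eqref{deriv}, this says that $T_j(t)+(1-t)T_j'(t)\ge1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{steep}
A point $t\in(0,1)$ is $(n,j)$-steep in each of the following cases:
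\begin{enumerate}
\item[(a)] $j=0$;
\item[(b)] $1\le j\le n-3$ and $t\ge(j-\frac14)/n$;
\item[(c)] $j=n-2\ge1$ and $t\ge j/(j+\frac74)$;
\item[(d)] $n=3$, $j=1$ and $t\ge\frac14$.
\end{enumerate}
\end{lemma}

The following inequality links a $k$-unit auction with a reserve to a $j$-unit auction without one. It rescales $\phi_p$ so that its kink moves to a steep point of $T_j$.

\begin{lemma}\label{scale}
Let $p\in(0,1)$ and $\theta_p\ge B_k'(p)$. Let $1\le j\le k$, let $t$ be $(n,j)$-steep, and suppose that
\begin{equation}\label{mlr}
(n-j-1)(1-p)\ge(n-k-1)(1-t).
\end{equation}
Then, with $a=p/t$, we have $\phi_p(as)\le\phi_p(a)T_j(s)$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
Put $g(s)=\phi_p(as)$. On $(0,t)$ we have $g(s)=B_k(as)$, and \eqref{deriv} gives
\[
s\,\frac{d}{ds}\ln\frac{g'(s)}{T_j'(s)}=\frac{n-j-1}{1-s}-\frac{n-k-1}{1-as}.
\]
This has the sign of $(n-j-1)(1-as)-(n-k-1)(1-s)$. The latter expression is affine in $s$. It is nonnegative at $0$ and, by \eqref{mlr}, at $t$. So $g'/T_j'$ is nondecreasing on $(0,t)$. Since $g(0)=T_j(0)=0$, the ratio $g/T_j$ is nondecreasing on $(0,t]$ as well, and
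\[
\omega:=\frac{g(t)}{T_j(t)}\le\frac{g'(t-)}{T_j'(t)}.
\]
On $[t,1]$ the function $g$ is affine with slope $a\theta_p\ge g'(t-)$. By steepness,
\[
g(1)\ge\omega\big(T_j(t)+(1-t)T_j'(t)\big)\ge\omega .
\]
Hence $g\le\omega T_j\le g(1)T_j$ on $[0,t]$. It also follows that on $[t,1]$ the affine function $g/g(1)$ lies below the chord joining $(t,T_j(t))$ to $(1,1)$. By steepness and Lemma \ref{line}, that chord lies below $T_j$.
\end{proof}

We shall use the increasing sequence of points
\[
t_j:=\frac{j-\frac14}{n}\quad(1\le j\le n-3),\qquad t_{n-2}:=\frac{n-2}{n-\frac14}.
\]
By Lemma \ref{steep}, $t_j$ is $(n,j)$-steep. The next lemma, also proved in the Appendix, allows us to interpolate between consecutive points.

\begin{lemma}\label{interp}
Let $n\ge5$, $1\le j<k\le n-2$, and $p=(1-\alpha)t_j+\alpha t_{j+1}$ with $\alpha\in[0,1]$. Then
\[
A_k(p)\left(1-\frac{\alpha(1-t_{j+1})}{(j+1)(1-p)}\right)\le j .
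\]
\end{lemma}

\begin{proposition}\label{first}
For every $p\in[0,1)$ there is $F\in\Delta$ with $\Phi_p(F)<W$. For all $p$ close enough to $1$, one may take $F=F_k$.
\end{proposition}

\begin{proof}
Since $\Phi_0=0<W$, let $p>0$. For $N'\sim\Bin(n-1,p)$,
\begin{equation}\label{slopes}
\theta_p=\frac{np}{1-p}P(N'\le k-1),\qquad B_k'(p)=\frac{np}{1-p}(n-k)P(N'=k-1).
\end{equation}
So $\theta_p\le B_k'(p)$ if and only if $p$ is $(n-1,k-1)$-steep.

\medskip\noindent\textbf{Case 1.} \emph{$p$ is $(n-1,k-1)$-steep.} Apply Lemma \ref{line} to the affine part of $\phi_p/k$, whose value at $1$ is $A_k(p)/k\le1$. It gives $\phi_p\le B_k$ on $[0,1]$, and so $\Phi_p(F_k)<W$ by \eqref{Fj}.

By Lemma \ref{steep}, this case covers all $p$ close to $1$, and it covers all $p$ if $k=1$. In the remaining cases, therefore, $2\le k\le n-2$.

\medskip\noindent\textbf{Case 2.} \emph{Case 1 does not apply, and $p\le1/n$.} We show that $\phi_p\le T_1=B_1$ on $[0,1]$, which gives $\Phi_p(F_1)<W$.

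For $s\le1/n$, $N\sim\Bin(n,s)$ and $i\ge2$,
\[
P(N=i+1)=\frac{(n-i)s}{(i+1)(1-s)}P(N=i)\le\tfrac13P(N=i).
\]
Thus $B_k\le k3^{1-k}T_1\le T_1$ on $[0,p]$. On $[p,1]$ we use Lemma \ref{line}. We have $\phi_p(1)=A_k(p)\le np\le1$. Also $(n-1)(1-p)^{n-1}\ge3/e>1$, so
\[
\theta_p\le\frac{np}{1-p}\le n(n-1)p(1-p)^{n-2}=T_1'(p).
\]

\medskip\noindent\textbf{Case 3.} \emph{Case 1 does not apply, and $p>1/n$.} Lemma \ref{steep}(d) rules out $n=4$, so $n\ge5$. We have $\theta_p>B_k'(p)$. If $B_k$ were concave on $[p,1]$, we would have $B_k'(p)\ge(k-B_k(p))/(1-p)\ge\theta_p$. Hence $p<k/(n-1)$, and \emph{$\phi_p$ is convex on $[0,\infty)$}.

Parts (b) and (c) of Lemma \ref{steep}, applied to $(n-1,k-1)$, give
\begin{equation}\label{pbound}
p<\frac{k-\frac54}{n-1}\ \text{ if }k\le n-3,\qquad p<\frac{k-1}{k+\frac34}\ \text{ if }k=n-2.
\end{equation}
In either case $t_1<p<t_k$. So $p=(1-\alpha)t_j+\alpha t_{j+1}$ for some $1\le j<k$ and $\alpha\in[0,1]$.

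We check that Lemma \ref{scale} applies to both $(j,t_j)$ and $(j+1,t_{j+1})$. For the second pair, \eqref{mlr} holds because $j+1\le k$ and $p\le t_{j+1}$. For the first pair, put $D=n-j-1$. If $j+1\le n-3$, then
\[
Dn(1-p)\ge D(D+\tfrac14)\ge(D-1)(D+\tfrac54)\ge(n-k-1)\,n(1-t_j).
\]
Otherwise $j+1=k=n-2$. Then \eqref{pbound} gives $n(1-p)>\frac74$, so $2n(1-p)>\frac{13}4=n(1-t_j)$, as required.

Now take the mixture $F=(1-\alpha)F_j+\alpha F_{j+1}\in\Delta$. Put $a_i=p/t_i$ and $\gamma=\alpha t_{j+1}/p\in[0,1]$. Then $\gamma a_{j+1}=\alpha$ and $(1-\gamma)a_j=1-\alpha$, so
\[
S_F=(1-\gamma)\,a_jS_{F_j}+\gamma\,a_{j+1}S_{F_{j+1}}.
\]
Convexity of $\phi_p$ and Lemma \ref{scale} give, pointwise,
\[
\phi_p(S_F)\le(1-\gamma)\frac{\phi_p(a_j)}{j}B_j(S_{F_j})+\gamma\frac{\phi_p(a_{j+1})}{j+1}B_{j+1}(S_{F_{j+1}}).
\]
By \eqref{Fj}, it remains to show that the two nonnegative coefficients on the right have a sum $C\le1$.

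Both $a_j$ and $a_{j+1}$ exceed $p$, and $\phi_p$ is affine on $[p,\infty)$. Hence
\[
(1-\gamma)\phi_p(a_j)+\gamma\phi_p(a_{j+1})=\phi_p(1)=A_k(p).
\]
Since $p<a_{j+1}\le1$ and $\phi_p(p)\ge0$, we also have
\[
\gamma\phi_p(a_{j+1})\ge\gamma A_k(p)\frac{a_{j+1}-p}{1-p}=A_k(p)\frac{\alpha(1-t_{j+1})}{1-p}.
\]
Therefore $jC=A_k(p)-\gamma\phi_p(a_{j+1})/(j+1)\le j$, by Lemma \ref{interp}.
\end{proof}

\subsubsection{Second step}

\begin{proposition}\label{second}
For every $r>0$ there is $F\in\Delta$ with $R(F,k,r)<W$.
\end{proposition}

\begin{proof}
Suppose not. For $p\in[0,1)$, let $\Gamma_p=\{F\in\Delta:\Phi_p(F)<W\}$. This set is nonempty by Proposition \ref{first}. By Lemma \ref{threat}, no $F\in\Gamma_p$ has $L_F(p)=r$.

Take $F,G\in\Gamma_p$ and $\beta\in[0,1]$. Let $U$ be uniform on $(0,1)$, and let $v$ equal $Q_F(U)$ with probability $\beta$ and $Q_G(U)$ otherwise, the choice being independent of $U$. The distribution of $v$ is in $\Delta$ by convexity. Hence so is the distribution of
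\[
\E[v\mid U]=\beta Q_F(U)+(1-\beta)Q_G(U),
\]
whose quantile function is $\beta Q_F+(1-\beta)Q_G$. By \eqref{Phi}, $\Phi_p$ is linear in the quantile function, so this distribution lies in $\Gamma_p$. The lower-tail mean is linear in it too. Thus $\{L_F(p):F\in\Gamma_p\}$ is a nonempty interval that does not contain $r$.

Call $p$ \emph{high} if this interval lies above $r$, and \emph{low} if it lies below. For fixed $F$, both $\Phi_p(F)$ and $L_F(p)$ are continuous in $p$. So the high points and the low points form two disjoint, relatively open sets that cover $[0,1)$. The point $0$ is high, since otherwise $\Delta$ would contain a point mass $F^0$ below $r$, under which the profit is $0<W$. By connectedness, every $p$ is high.

For all $p$ close to $1$ we have $F_k\in\Gamma_p$, and therefore $Q_{F_k}(p)\ge L_{F_k}(p)>r$. So under $F_k$ all values exceed $r$ almost surely. As $k<n$, the reserve never affects the outcome, and $R(F_k,k,r)=R(F_k,k,0)<W$. This is a contradiction.
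\end{proof}

Letting $W$ decrease to $\max_{j\le k}\Rl(j,0)$ completes the proof of Theorem \ref{main}.

\subsection{Tightness}

When values are bounded, some guarantees can be computed exactly.

\begin{lemma}\label{exact}
Let $\Delta=\Delta_1(m,1)$, $c=0$, $0\le r<m$ and $p=(m-r)/(1-r)$. If the tangent to $B_k$ at $p$ lies weakly below $B_k$ on $[0,1]$, then
\[
\Rl(k,r)=rA_k(p)+(1-r)B_k(p).
\]
\end{lemma}

\begin{proof}
Every $F\in\Delta$ has $\int_r^1S_F\ge m-r=(1-r)p$. This implies $S_F(r)\ge p$. Integrating the tangent inequality, it also implies $\int_r^1B_k(S_F)\ge(1-r)B_k(p)$. Both bounds are attained by the distribution on $\{r,1\}$ with mean $m$.
\end{proof}

\begin{proposition}\label{tight}
Let $K\in\{n-1,n\}$ and $(K,n)\ne(1,2)$. If $c=0$, $\Delta=\Delta_1(m,1)$ and $m<1$ is close enough to $1$, then some auction with $k\le K$ and $r>0$ guarantees strictly more than $\max_{j\le K}\Rl(j,0)$.
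\end{proposition}

\begin{proof}
Clearly $\Rl(j,0)\le j$ and $\Rl(n,0)=0$. If $K=n\le2$, Lemma \ref{exact} shows that $\Rl(n,\frac34)\to\frac34n>n-1$ as $m\to1$.

Now let $n\ge3$. The function $B_{n-1}(s)=(n-1)s^n$ is convex, and $A_{n-1}(s)=ns-s^n$. By Lemma \ref{exact}, $\Rl(n-1,0)=(n-1)m^n$. For $m$ close to $1$ this exceeds $n-2$, so $n-1$ is the best supply without a reserve. By the same lemma, the right derivative of $\Rl(n-1,r)$ at $r=0$ is
\[
A_{n-1}(m)-B_{n-1}(m)-(1-m)B_{n-1}'(m)=nm(1-m)\sum_{i=0}^{n-2}\big(m^i-m^{n-2}\big),
\]
which is positive.
\end{proof}

The last sum vanishes when $n=2$. This is why one object and two bidders escape the counterexample.

\subsection{Example: $n=4$}

Let $K=2$, $c=0$ and $\Delta=\Delta_1(0.1,1)$, as in the introduction. Then
\[
B_1(s)=6s^2-8s^3+3s^4,\qquad B_2(s)=8s^3-6s^4.
\]
For $k=1,2$, every $p\le0.1$ lies in the convex part of $B_k$, and the tangent at $p$ is below $k$ at $s=1$. So Lemma \ref{exact} applies. For $r<0.1$ it gives
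\[
\Rl(2,r)=0.4p-3.6p^2+3.2p^3+2p^4,\qquad p=\frac{0.1-r}{1-r},
\]
and higher reserves guarantee nothing. The guarantee is $0.0074$ at $r=0$ and peaks at about $0.0118$, near $r=0.042$. In contrast, $\Rl(1,0)=B_1(0.1)=0.0523$. By Theorem \ref{main}, offering one unit without a reserve solves problem \eqref{problem}.

\section{Large number of bidders}\label{large}

\subsection{The result}

In this section $\Delta$ is $\Delta_1(m,\vmax)$ or $\Delta_2(m,\sigma^2)$, and $c<m$. For $p\in[0,1)$ define, respectively,
\[
\ell(p):=\Big(m-c-(\vmax-m)\frac p{1-p}\Big)^+\quad\text{or}\quad\ell(p):=\Big(m-c-\sigma\sqrt{\frac p{1-p}}\Big)^+,
\]
and put $\ell(1)=0$. Let $\bar p<1$ be the smallest zero of $\ell$. The function $\pi(p):=p\,\ell(p)$ is strictly concave on $[0,\bar p]$ and vanishes beyond it. So it has a unique maximizer $p^*\in(0,\bar p)$. Put $r^*=c+\ell(p^*)$ and $\pi^*=\pi(p^*)$. These are the maxmin posted price for one buyer and its guarantee \citep{azarmicali,carrasco}. For instance, $p^*=r^*=1-\sqrt{1-m}$ when $\Delta=\Delta_1(m,1)$ and $c=0$.

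\begin{theorem}[\textbf{Main result II}]\label{main2}
Fix $\Delta=\Delta_1(m,\vmax)$ or $\Delta=\Delta_2(m,\sigma^2)$, and $c<m$. Let the stock $K_n\le n$ satisfy $K_n/n\to\kappa>p^*$ as $n\to\infty$.
\begin{enumerate}
\item If the whole stock is offered, the best reserve guarantees
\[
\sup_{r\ge0}\Rl(K_n,r)=n\pi^*+o(1).
\]
\item Without a reserve, the best supply guarantees
\[
\max_{k\le K_n}\Rl(k,c)=n\pi^*+(1+o(1))(r^*-c)\sqrt{p^*(1-p^*)\,n\ln n},
\]
and every sequence of maximizers satisfies $k/n\to p^*$.
\item For all large $n$, the auctions in part 2 solve problem \eqref{problem}, even if $K_n\in\{n-1,n\}$.
\end{enumerate}
\end{theorem}

Part 1 includes posted prices as the case $K_n=n$. Part 3 shows that, for these two sets, the exceptions in Proposition \ref{tight} disappear when the seller's information is held fixed and the market grows.

\subsection{The proof}

Recall that we take $c=0$. For $0<p\le\bar p$, let $H_p$ be the two-point distribution with mean $m$ that puts probability $1-p$ on $\ell(p)$. It belongs to $\Delta$, since its upper point is $\vmax$ in the first case and its variance is $\sigma^2$ in the second. A two-point distribution with the same mean and weights but a smaller lower point is not in $\Delta$. Pooling both parts of any $F\in\Delta$ therefore shows that
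\begin{equation}\label{Lbound}
L_F(p)\ge\ell(p)\qquad\text{for all }F\in\Delta,\ p\in[0,1).
\end{equation}
The two points of $H_p$ are at most $m/p$ apart. So \eqref{profit} gives
\begin{align}
R(H_p,k,\ell(p))&\le n\pi(p)+kmT_k(p)/p,\label{H1}\\
R(H_p,k,r)&\le k\,\ell(p)+kmT_k(p)/p\qquad\text{for }r\le\ell(p).\label{H2}
\end{align}
We use two classical facts about $N\sim\Bin(n,s)$. Bernstein's inequality states that, for $y>0$,
\begin{equation}\label{bern}
P(N\ge ns+y)\le\exp\Big(-\frac{y^2}{2ns(1-s)+2y/3}\Big).
\end{equation}
Further, if $s\in(0,1)$ is fixed, $z\to\infty$ and $z=o(n^{1/6})$, then
\begin{equation}\label{moderate}
P\big(N>ns+z\sqrt{ns(1-s)}\big)\sim\frac{e^{-z^2/2}}{z\sqrt{2\pi}}
\end{equation}
\citep[Section VII.6]{feller}.

The source of the gain is the following bound, which holds for all distributions at once.

\begin{lemma}\label{margin}
Fix $p,\varepsilon\in(0,1)$ and let $k=\lfloor np+(1-\varepsilon)\sqrt{p(1-p)\,n\ln n}\rfloor$. For all large $n$, every $F$ satisfies $\E v_{(k+1)}\ge L_F(p)$.
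\end{lemma}

\begin{proof}
Let $u=k/(n-1)$. Then $u-p=O(\sqrt{\ln n/n})$, whereas \eqref{moderate} gives $T_k(p)=n^{-(1-\varepsilon)^2/2+o(1)}$. For large $n$, therefore,
\[
T_k(s)\ge\frac{(s-p)^+}{1-p}
\]
on $[0,u]$. The inequality extends to $[u,1]$, because $T_k$ is concave there and $T_k(1)=1$. Put $s=S_F(v)$ and integrate over $v$. The left side becomes $\E v_{(k+1)}$, and by \eqref{fubini} the right side becomes $L_F(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
\textbf{Part 1.} Every $F\in\Delta$ has $S_F(r^*)\ge p^*$. Indeed, if $p=S_F(r^*)<p^*$, then $L_F(p)\le r^*<\ell(p)$, contrary to \eqref{Lbound}. Hence
\[
\Rl(K_n,r^*)\ge r^*A_{K_n}(p^*)\ge r^*\big(np^*-nT_{K_n}(p^*)\big)=n\pi^*-o(1).
\]

For the upper bound, note that $\kappa\,\ell(\kappa)<\pi^*$. So we can fix $q\in(0,\bar p]$ with $q<\kappa$ and $\kappa\,\ell(q)<\pi^*$. For all $p\in(0,q]$, a union bound gives $T_{K_n}(p)/p\le nP(\Bin(n-1,q)\ge K_n)$, which is exponentially small by \eqref{bern}. There are three ranges of $r$.
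\begin{itemize}
\item If $r\ge m$, nothing is sold under the point mass at $m$.
\item If $\ell(q)\le r<m$, then $r=\ell(p)$ for some $p\in(0,q]$. By \eqref{H1}, the guarantee is at most $n\pi^*+o(1)$, uniformly in $r$.
\item If $r<\ell(q)$, then by \eqref{H2} the guarantee is at most $K_n\ell(q)+o(1)$, which is less than $n\pi^*$ for large $n$.
\end{itemize}

\noindent\textbf{Part 2.} Put $y_n=\sqrt{p^*(1-p^*)\,n\ln n}$ and fix $\varepsilon\in(0,1)$. For large $n$, the supply $k=\lfloor np^*+(1-\varepsilon)y_n\rfloor$ is feasible. By Lemma \ref{margin} and \eqref{Lbound},
\begin{equation}\label{lower}
\Rl(k,0)\ge kr^*\ge n\pi^*+(1-\varepsilon)r^*y_n-r^*.
\end{equation}

Now let $k_n$ be an optimal supply without a reserve, and let $x$ be a limit point of $k_n/n$. The point mass at $m$ shows that $\Rl(k_n,0)\le k_nm$, so $x>0$ by \eqref{lower}. For $0<\eta<x$, apply \eqref{H2} with $p=\min\{x-\eta,\bar p\}$. Together with \eqref{bern} and \eqref{lower}, it gives $x\,\ell(x-\eta)\ge\pi^*$. Letting $\eta\to0$ yields $x=p^*$. Thus $k_n/n\to p^*$.

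Define $s_n$ by $k_n=ns_n+(1+\varepsilon)y_n$, so that $s_n\to p^*$. By \eqref{bern},
\[
T_{k_n}(s_n)\le n^{-(1+\varepsilon)^2/2+o(1)}=o(n^{-1/2}).
\]
Then \eqref{H2} gives
\[
\Rl(k_n,0)\le n\pi(s_n)+(1+\varepsilon)y_n\ell(s_n)+o(\sqrt n)\le n\pi^*+(1+\varepsilon+o(1))\,r^*y_n .
\]
Since $\varepsilon$ is arbitrary, this and \eqref{lower} prove part 2.

\medskip\noindent\textbf{Part 3.} Theorem \ref{main} covers all supplies $k\le\min\{K_n,n-2\}$. By part 1, applied to the stocks $n-1$ and $n$, the two remaining supplies guarantee at most $n\pi^*+o(1)$ with any reserve. For large $n$ this is less than the value in part 2.
\end{proof}

\section{Conclusion}\label{concl}

Among deterministic uniform-price auctions, a maxmin seller with an admissible set of distributions and at least two spare bidders can rely on the quantity alone. This reverses the Bayesian advice for regular distributions. It also suggests that the low reserves associated with worst-case reasoning may come together with withheld supply. We close with three remarks.

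\begin{itemize}
\item \textbf{Costly supply.} The auction that replaces $(k,r)$ in Theorem \ref{main} offers at most $k$ units. The theorem therefore remains true if bringing $k$ units to the market has any cost that is nondecreasing in $k$.

\item \textbf{Correlated values.} The gain in Theorem \ref{main2} vanishes if Nature may correlate values arbitrarily. Take $c=0$ and $p=\min\{k/n,\bar p\}$. Nature can give each bidder the marginal distribution $H_p$ while ensuring that at most $k$ values are high. The $k$-unit auction without a reserve then earns at most $n\pi(k/n)\le n\pi^*$. The posted price $r^*$, with unlimited stock, still guarantees $n\pi^*$.

\item \textbf{Open cases.} Our counterexamples use a bound on values. We have not determined for which $n$ one spare bidder suffices under every bound on variance. Nor have we compared the two instruments when the seller may randomize or announce an upward-sloping supply schedule.
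\end{itemize}

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{steep}}]
Put $d=n-j$ and $w=(1-t)/t$. We must show that
\[
\Sigma:=\frac{P(N\le j)}{P(N=j)}=\sum_{i=0}^j\ \prod_{l=1}^i\frac{(j-l+1)w}{d+l}\le d .
\]
In case (a), $\Sigma=1$. In case (d), $\Sigma=1+w/3\le2$. In case (c), $jw\le\lambda:=\frac74$, so
\[
\Sigma\le\sum_{i\ge0}\frac{2\lambda^i}{(i+2)!}=\frac{2(e^\lambda-1-\lambda)}{\lambda^2}<2,
\]
because $e^{7/4}<5.76<1+\lambda+\lambda^2$.

In case (b), $w\le(d+\frac14)/(j-\frac14)$. Hence $\Sigma\le\sum_{i\ge0}\rho_i\xi_i$, where
\[
\rho_i=\prod_{l=1}^i\frac{d+\frac14}{d+l},\qquad \xi_i=\prod_{l=1}^i\frac{j-l+1}{j-\frac14},
\]
and $\xi_i=0$ for $i>j$. With $x=1/(4j-1)$, we have $\xi_1=1+x$ and $\xi_2=(1+x)(1-3x)\le1-2x$, while $\xi_i\le1$ for $i\ge3$. Since $\rho_1\le2\rho_2$, it follows that $\Sigma\le\sum_{i\ge0}\rho_i$. For $i\ge2$ we have $\rho_{i+1}/\rho_i\le(d+\frac14)/(d+3)$, so
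\[
\Sigma\le1+\rho_1+\tfrac4{11}(d+3)\rho_2 .
\]
For $d=3$, the right side is $1+\frac{13}{16}+\frac{24}{11}\cdot\frac{169}{320}<2.97$. For $d\ge4$, we use $(d+\frac14)^2(d+3)\le(d+1)^2(d+2)$, which says that $(d+3)\rho_2\le d+1$. This gives $\Sigma\le2+\frac4{11}(d+1)\le d$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{interp}}]
Write $Y=\dfrac{\alpha(1-t_{j+1})}{(j+1)(1-p)}\in[0,1)$. The claim is that $A_k(p)(1-Y)\le j$.

\medskip\noindent\textbf{Case 1.} \emph{$j+1\le n-3$.} Here $n(1-t_i)=n+\frac14-i$ for $i=j,j+1$, and $np=j+\alpha-\frac14$. Thus
\begin{align*}
\frac{n(1-p)(1-Y)}{j}&=\frac{(1-\alpha)n(1-t_j)}{j}+\frac{\alpha n(1-t_{j+1})}{j+1}\\
&=\Big(n+\frac14\Big)\frac{j+1-\alpha}{j(j+1)}-1 .
\end{align*}
Since $A_k(p)\le np$, it is enough that this be at most $1/p-1$. That is equivalent to
\[
(j+1-\alpha)\Big(j+\alpha-\frac14\Big)\le j(j+1)-\frac{j(j+1)}{4n+1}.
\]
The left side is at most $(j+\frac38)^2=j(j+1)-\frac j4+\frac9{64}$. As $n\ge j+4$,
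\[
\frac j4-\frac{j(j+1)}{4n+1}\ge\frac{13j}{4(4j+17)}\ge\frac{13}{84}>\frac9{64},
\]
which proves the inequality.

\medskip\noindent\textbf{Case 2.} \emph{$j+1=k=n-2$.} Here $k\ge3$. If $np\le j$, then $A_k(p)\le j$ and we are done. So assume that $np>j$. We first show that
\begin{equation}\label{35}
A_k(p)\le j+\tfrac35(np-j).
\end{equation}
Put $\nu=n(1-p)$, so that $np-j=3-\nu>0$. For $N\sim\Bin(n,p)$ and $M=n-N\sim\Bin(n,\nu/n)$,
\[
np-A_k(p)=\E(N-k)^+=\E(2-M)^+ .
\]
Thus \eqref{35} says that $\E(2-M)^+\ge\frac25(3-\nu)$. Among sums of $n$ independent Bernoulli variables with a given total mean, the binomial maximizes the expectation of every convex function \citep[Theorem 3]{hoeffding}. Compare $M$ with five trials of success probability $\nu/5$ and $n-5$ trials of success probability zero. With $u=1-\nu/5$, we get
\[
\E(2-M)^+-\tfrac25(3-\nu)\ge f(u):=5u^4-3u^5-2u+\tfrac45 .
\]
The function $f$ is convex on $[0,1]$, with $f(\frac59)>0.006$ and $f'(\frac59)=\frac1{2187}$. Its tangent at $\frac59$ is therefore positive on $[0,1]$, and \eqref{35} follows.

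Write $p=(k-1)/(k+2-\mu)$, where $0<\mu<3$. Then \eqref{35} becomes
\begin{equation}\label{left}
1-\frac j{A_k(p)}\le\frac{3\mu}{5k+10-2\mu}.
\end{equation}
The odds $(1-t)/t$ at $t=t_j$, $p$ and $t_k$ are, respectively,
\[
w_j=\frac{13}{4k-5},\qquad w=\frac{3-\mu}{k-1},\qquad w_k=\frac7{4k}.
\]
With $\gamma=\alpha t_k/p$ we have $w=(1-\gamma)w_j+\gamma w_k$, and so
\begin{equation}\label{right}
Y=\frac{\gamma w_k}{kw}=\frac{w_j-w}{w_j-w_k}\cdot\frac{w_k}{kw}=\frac{7\big(k+2+(4k-5)\mu\big)}{k(24k+35)(3-\mu)} .
\end{equation}
We need $1-j/A_k(p)\le Y$. By \eqref{left} and \eqref{right}, it suffices that
\[
7\big(k+2+(4k-5)\mu\big)(5k+10-2\mu)-3\mu(3-\mu)\,k(24k+35)\ge0 .
\]
With $k=3+h$, $h\ge0$, the left side equals
\[
(865\mu^2-1734\mu+875)+(481\mu^2-680\mu+350)\,h+(72\mu^2-76\mu+35)\,h^2 .
\]
Each of the three quadratics in $\mu$ is positive, because
\[
867^2<865\cdot875,\qquad340^2<481\cdot350,\qquad38^2<72\cdot35 .\qedhere
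\]
\end{proof}

\end{document}
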